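# The best threshold for agnostic selective sampling on the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

The agnostic active learner of Dasgupta, Hsu, and Monteleoni infers a label whenever a difference of empirical errors exceeds a threshold. For homogeneous linear separators under the uniform distribution on the sphere in $\mathbb R^d$, their label bound grows as $d^{3/2}$, and they suggested that a specially designed threshold might bring this down to $d$. We show that the best nonnegative threshold has label complexity

$$\Theta\Big(d\,\frac{\nu^2}{\varepsilon^2}\sqrt{\min\{d,\ \ln(2+\nu/\varepsilon)\}}\;+\;d^{3/2}\ln\frac1\varepsilon\Big).$$

This holds for large $d$, constant confidence, a known bound $\nu\le d^{-1/2}$ on the optimal error, and excess error $\exp(-e^d)\le\varepsilon\le1/d$. The first term binds every learner that treats inferred labels as hard constraints, once $\nu/\varepsilon$ exceeds a constant. The second is caused by a shortage of noise. If the algorithm randomly flips a quarter of the labels it requests, a suitable threshold reduces the dependence on dimension to $d\sqrt{\ln d}$.

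## Introduction

A selective sampler reads a stream of unlabeled points and decides, for each one, whether its label is worth paying for. The algorithm of Dasgupta, Hsu, and Monteleoni (2007), henceforth DHM, makes this decision with two calls to a supervised learner. It finds the best hypothesis that calls the new point positive and the best that calls it negative. If their empirical errors differ by more than a threshold $\Delta_n$, it adopts the better label and imposes it on all later hypotheses. Otherwise it asks.

The threshold is a free parameter. DHM set it by a generalization bound and left open how much a more aggressive choice could gain. Their test case was homogeneous linear separators under the uniform distribution. There their bound carries an extra factor $\sqrt d$, the disagreement coefficient, and they suggested that a tailored threshold might remove it.

Lowering the threshold meets two obstacles:

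1. The usual proof of correctness needs the best hypothesis $h^*$ to have empirical error within $\Delta_n$ of the minimum. A much smaller threshold forfeits this.
2. Mistake counts are integers. Lowering the threshold by one mistake might take the algorithm from asking far too often to asking too rarely.

We overcome the first obstacle with concentration of measure. In high dimension, the disagreement region of *any* set of separators near $h^*$ is approximately a band around the boundary of $h^*$, and its half-width is the Gaussian width of the set. The set need not contain $h^*$. We therefore choose the least threshold at which the near-minimizers of the empirical error are wide enough.

The second obstacle is real when there is no noise. The exact minimizers then form a whole version space, which is already too wide. Our main lemma says that this is essentially the only way things go wrong: one extra mistake adds little width, provided that every candidate errs on some sample point near the boundary.

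To state the results, write $K=(\nu/\varepsilon)^2$, $\ell=\ln(1/\varepsilon)$ and $L=d(K+\ell)$. We work throughout at confidence $9/10$, with $\nu$ known, in the range

$$d\ge d_0,\qquad 0\le\nu\le d^{-1/2},\qquad \exp(-e^d)\le\varepsilon\le 1/d, \tag{1}$$

where $d_0$ is an absolute constant.

- **The best threshold.** The optimal label complexity over all nonnegative thresholds is $\Theta\big(dK\sqrt{\min\{d,\ln(2+K)\}}+d^{3/2}\ell\big)$. When $K$ is polynomial in $d$, the $\sqrt d$ in the noise term drops to $\sqrt{\ln d}$. When $K\ge e^d$, no threshold removes it from either term.
- **Noise helps.** If each requested label is flipped with probability $1/4$, then $O\big(L\sqrt{\min\{d,\ln L\}}\big)$ labels suffice. In particular, the optimally tuned algorithm needs $\Omega(d^{3/2}\ell)$ labels on clean data, but only $O(d\ell\sqrt{\ln(d\ell)})$ under random misclassification at rate $1/4$.
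- **Hard constraints have a price.** Consider any learner that must query each point or commit to a label for it. It needs $\Omega(dK\sqrt{\min\{d,\ln K\}})$ labels when $K$ exceeds a constant, and $\Omega(d\ell\sqrt{\ln(d\ell)})$ labels when $\varepsilon\le d^{-3}$.

These results concern labels only. We make no claim that our threshold can be computed efficiently.

## Related work

Selective sampling by disagreement began with Cohn, Atlas, and Ladner (1994) and was made agnostic by Balcan, Beygelzimer, and Langford (2006). Hanneke (2007) introduced the disagreement coefficient to analyze it. In our setting, the refined analysis of Hanneke (2014) gives $O(d^{3/2}(K+\ell)\ln d)$ labels.

Better dependence on $d$ has come from changing the algorithm. Margin-based methods query a band around the current separator (Balcan, Broder, and Zhang, 2007; Balcan and Long, 2013). Zhang and Chaudhuri (2014) use confidence-rated prediction to get $O(L\ln^2(2+K))$ labels. Hanneke (2025) removes the disagreement coefficient from the leading term for every VC class, again with a new algorithm. We borrow from the margin-based work the insight that a narrow band suffices. Our contribution is to show when the error-difference test can be made to find such a band.

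There are specially constructed distributions on which standard disagreement-based methods do poorly (Gonen, Sabato, and Shalev-Shwartz, 2013; Katz-Samuels, Zhang, Jain, and Jamieson, 2021). Our lower bounds use the uniform distribution and cover thresholds that need not be valid confidence bounds.

The noise-free rate $d^{3/2}$ is essentially known. Wiener, Hanneke, and El-Yaniv (2015) tie the cost of Cohn-Atlas-Ladner to the number of examples needed to specify the version space. Kabluchko (2021) shows that the limiting polytope, the Poisson zero cell, has asymptotically $\sqrt{2\pi/3}\,d^{3/2}$ facets in expectation. We include a finite-sample proof because the matching bound needs one.

Among our tools, Lemma 1 is in the spirit of the logarithm-free bounds of Long (2003) and Balcan and Long (2013). Lemma 3 adapts the concentration argument behind the Dvoretzky–Milman theorem. The counting bound (7) follows Long (1995).

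## Preliminaries

### Learning framework

Hypotheses are $h_w(x)=\operatorname{sign}\langle w,x\rangle$ for unit vectors $w\in\mathbb R^d$, and we identify $h_w$ with $w$. The examples $(x_i,y_i)$ are i.i.d., with $x_i$ uniform on the sphere. Let $w^*$ minimize $\mathrm{err}(w)=\Pr[h_w(x)\ne y]$, and call $w$ *$\varepsilon$-good* if $\mathrm{err}(w)\le \mathrm{err}(w^*)+\varepsilon$.

A learner is given $d,\nu,\varepsilon$. Its *label complexity* is the least $Q$ with the following property: whenever $\mathrm{err}(w^*)\le\nu$, with probability at least $9/10$ it requests at most $Q$ labels and returns an $\varepsilon$-good hypothesis.

> **The DHM algorithm.** Keep a set $\hat S$ of points with inferred labels and a set $T$ of points with requested labels. On receiving $x_{n+1}$:
>
> 1. For each label $y$, compute the least error on $\hat S_n\cup T_n$ of a hypothesis that is consistent with $\hat S_n$ and gives $x_{n+1}$ the label $y$. Take this error to be $\infty$ if there is no such hypothesis.
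> 2. If the two errors differ by more than $\Delta_n$, put $x_{n+1}$ in $\hat S$ with the label of smaller error.
> 3. Otherwise request its label and put it in $T$.
>
> At the end, return a hypothesis with fewest mistakes on $T$ among those consistent with $\hat S$.

**Definition 1.** *A* threshold rule *chooses each $\Delta_n\in[0,\infty)$, and decides when to stop, as an arbitrary randomized function of everything observed, including $x_{n+1}$.*

*More generally, a* committing learner *reads the stream until it chooses to stop. For each point it either requests the label or commits to a label. It returns a separator consistent with all its commitments.*

Our upper bounds use a fixed stream length and choose $\Delta_n$ before seeing $x_{n+1}$.

Since hypotheses ignore the length of $x$, we may take $x\sim N(0,I_d)$. For upper bounds, give each point an independent random length. For lower bounds, project the hard distribution to the sphere.

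The letters $c,C$ denote positive absolute constants that may change from line to line. The disagreement probability $\rho(w,w')=\Pr[h_w(x)\ne h_{w'}(x)]$ lies between $\|w-w'\|/\pi$ and $\|w-w'\|/2$. Let $B(p,r)$ be the set of unit vectors within Euclidean distance $r$ of the unit vector $p$.

Relative to a center $p$, write $x=tp+z$ with $z\perp p$, so that $t$ and $z$ are independent standard Gaussians. We have $\Pr[|t|\le b]\le b$, and $\Pr[|t|\le b]\ge b/3$ if $b\le1$. For $r\le1$, every $w\in B(p,r)$ has the form $ap+v$ with $v\perp p$, and

$$\langle w,x\rangle=at+\langle w,z\rangle,\qquad \tfrac12\le a\le1,\qquad\|v\|\le r .$$

If $r\le1/2$, the map $w\mapsto v$ shrinks distances by at most a factor of 2.

### Gaussian tools and uniform convergence

We use three Gaussian facts (see Vershynin, 2018; Boucheron, Lugosi, and Massart, 2013).

**(G1)** If $f,f_1,\dots,f_M$ are $r$-Lipschitz functions of a standard Gaussian vector, then $\Pr[|f-\mathbb Ef|>\lambda r]\le2e^{-\lambda^2/2}$ and $\mathbb E\max_jf_j\le\max_j\mathbb Ef_j+r\sqrt{2\ln M}$.

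**(G2)** (Sudakov) If $v_1,\dots,v_J$ have pairwise distances at least $s$, then $\mathbb E\max_j\langle v_j,z\rangle\ge cs\sqrt{\ln J}$.

**(G3)** (Chevet) If $Z$ is a standard Gaussian matrix with at most $d$ columns and $\Lambda$ is diagonal, then $\mathbb E\|\Lambda Z\|_{\rm op}^2\le C(\|\Lambda\|_F^2+d\|\Lambda\|_{\rm op}^2)$.

We also use two facts about the Rademacher average $R_n=\mathbb E\sup_f|\sum_{i\le n}\sigma_if(x_i,y_i)|$ of a function class, where the $\sigma_i$ are independent random signs.

**(E1)** (Giné and Koltchinskii, 2006) Suppose the class consists of indicators of sets and has VC dimension at most $d$. Suppose each set has probability at most $q_0$, and their union has probability at most $q_1$, where $q_1\ge q_0$. Then
$$R_n\le C\big(\sqrt{dnq_0\ln(eq_1/q_0)}+d\ln(eq_1/q_0)\big).$$

**(E2)** (Talagrand's inequality; see Einmahl and Mason, 2005, for this maximal form) Suppose $|f|\le1$ and $\mathbb Ef^2\le s$ throughout the class, and let $u\ge1$. With probability at least $1-e^{-u}$,
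$$\max_{k\le n}\sup_f\Big|\sum_{i\le k}f(x_i,y_i)-k\,\mathbb Ef\Big|\le C(R_n+\sqrt{nsu}+u).$$

**Lemma 1.** *Fix a unit vector $p$, a function $\xi(x,y)\in[-1,1]$, and $N\ge d$ with $\ln N\le e^{2d}$. Let $f_w=\xi\cdot\mathbb 1[h_w\ne h_p]$. With probability at least $1-e^{-2d}$, for all $n\le 2N$ and all $w$,*
$$\Big|\sum_{i\le n}f_w(x_i,y_i)-n\,\mathbb Ef_w\Big|\le C\big(\sqrt{dN\|w-p\|}+d\big).$$

*Proof.* We show that $\{f_w:w\in B(p,s)\}$ has $R_{2N}\le C\sqrt{dNs}$ for all $s\ge d/N$. The lemma then follows from (E2) with $u=5d$ and a union bound over the values $s=2^jd/N\le4$.

By the contraction principle we may take $\xi=1$. If $s\ge1$, use (E1) with $q_0=q_1=1$. Otherwise put $\kappa=Ns/d\ge1$. Split the space into the band $|t|\le s$ (index $j=0$), the bands $2^{j-1}s<|t|\le2^js$ for $1\le j\le\lceil\log_2\kappa\rceil$, and the remainder.

Disagreement with $p$ requires $|\langle w,z\rangle|\ge|t|/2$, and $\langle w,z\rangle$ is Gaussian with variance at most $s^2$. So (E1) applies on band $j$ with $q_1=C2^js$ and $q_0=C4^{-j}s$. The bands contribute at most
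$$C\sum_j\Big(\sqrt{dNs\,4^{-j}(j+1)}+d(j+1)\Big)\le C\big(\sqrt{dNs}+d\ln^2(2\kappa)\big)\le C\sqrt{dNs}.$$

In the remainder, each $w$ has at most $4s^2\|\Lambda Z\|_{\rm op}^2$ disagreements, where $Z$ has rows $z_i$ and $\Lambda_{ii}=\mathbb 1[|t_i|>\kappa s]/|t_i|$. By (G3), this has expectation at most $Cs^2\big(N/(\kappa s)+d/(\kappa s)^2\big)\le Cd$. □

### Disagreement and Gaussian width

Let $\mathrm{DIS}(V)$ be the set of points that receive both labels from hypotheses in $V$. For the lower bounds, we need well-separated hypotheses to disagree on most of a band.

**Lemma 2.** *For each $\kappa\in(0,1]$ there are $c_\kappa>0$ and $J_\kappa$ with the following property. Let $r\le1/2$ and $J\ge J_\kappa$, and let $w_1,\dots,w_J\in B(p,r)$ have pairwise distances at least $\kappa r$. Let $0\le b\le c_\kappa r\sqrt{\ln J}$. With probability at least $0.999$ over $z$,*
$$\max_j\langle w_j,z\rangle>b\qquad\text{and}\qquad\min_j\langle w_j,z\rangle<-b.$$
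*For such $z$, every point $tp+z$ with $|t|\le b$ lies in $\mathrm{DIS}(\{w_1,\dots,w_J\})$.*

*Proof.* The projections of the $w_j$ to $p^\perp$ are $\kappa r/2$-separated. By (G2), each of $\max_j\pm\langle w_j,z\rangle$ has mean at least $2c_\kappa r\sqrt{\ln J}$ for a suitable $c_\kappa$. By (G1), the failure probability is at most $4J^{-c_\kappa^2/2}$. □

For the upper bounds we need finer information.

**Definition 2.** *The* Gaussian width *of a nonempty set $V$ is $\bar\omega(V)=\mathbb E\sup_{w\in V}\langle w,x\rangle$. Taking $w^*$ as center, we also write $\omega(V)=\mathbb E\sup_{w\in V}\langle w,z\rangle$, with $\omega(\emptyset)=0$.*

The learner uses $\bar\omega$, which does not involve $w^*$, and the analysis uses $\omega$. For $V\subseteq B(w^*,r)$ with $r\le1$, they differ by at most $r$, because $|a-1|\le r^2/2$. The function $\omega$ is nonnegative and monotone. By (G1), a union of $M$ subsets of $B(w^*,r)$ is wider than its widest member by at most $r\sqrt{2\ln M}$.

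The next lemma says that a random cut near the center of $V$ costs little width, while a cut far from the center costs a lot.

**Lemma 3.** *Let $V\subseteq B(w^*,r)$ be nonempty, $r\le1$ and $\lambda\ge1$. With probability at least $1-16e^{-\lambda^2/2}$ over $z$, the following hold for both signs $\sigma$:*

*(a) $\big|\sup_{w\in V}\sigma\langle w,z\rangle-\omega(V)\big|\le\lambda r$.*

*(b) $\omega(\{w\in V:\sigma\langle w,z\rangle>r\})\ge\omega(V)-32\lambda r$.*

*(c) If $\sigma\langle w,z\rangle\ge b$ on a nonempty $V'\subseteq V$, then $\omega(V')\le\frac{73}{72}\omega(V)-\frac b6+\lambda r$.*

We call such a $z$ *regular for $V$*. Every $z$ counts as regular for $\emptyset$.

*Proof.* Write $\omega=\omega(V)$ and let $g$ be an independent copy of $z$. For nonempty $W\subseteq V$ and $s\ge0$, put
$$F_W(s)=\mathbb E_g\sup_{w\in W}\langle w,\,g+s\sigma z\rangle .$$
As a function of $z$, $F_V(s)$ is $sr$-Lipschitz with mean $\sqrt{1+s^2}\,\omega$. If $\omega\ge15\lambda r$, set $s_0=\sqrt{15\lambda r/\omega}\le1$. Otherwise (b) is trivial and we do not use $s_0$.

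At most eight applications of (G1) give, for both signs, statement (a) together with
$$\big|F_V(s)-\sqrt{1+s^2}\,\omega\big|\le s\lambda r\qquad\text{for }s\in\{\tfrac16,\,s_0,\,2s_0\}.$$
Statement (c) follows from $\omega(V')+b/6\le F_V(1/6)$.

For (b), let $V_1$ be the set in question and $V_0=V\setminus V_1$. Since $\sqrt{1+s_0^2}\ge1+s_0^2/3$, we have $F_V(s_0)\ge\omega+4\lambda r$. If $V_0$ is nonempty, then $F_{V_0}(s_0)\le\omega+r$. By (G1) applied to $g$, $F_V(s_0)$ exceeds the largest value on a nonempty part by at most $2r$. Hence $V_1$ is nonempty and $F_{V_1}(s_0)\ge\omega$. As $F_{V_1}$ is convex in $s$,
$$\omega(V_1)=F_{V_1}(0)\ge2F_{V_1}(s_0)-F_V(2s_0)\ge2\omega-(\omega+2s_0^2\omega+2\lambda r)=\omega-32\lambda r.\qquad\square$$

## Selective sampling with a calibrated threshold

We analyze two variants together. The *plain* variant is the DHM algorithm. The *flipped* variant reverses each requested label independently with probability $1/4$ before storing it.

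The flipped variant is the plain one run on a modified distribution, to which $y_i$ refers in this section. Under that distribution, each label has conditional probability at least $1/4$, the optimum $w^*$ is unchanged, and excess errors are halved.

Let $\mathrm{ex}(w)$ be the excess error under the distribution the algorithm sees. By the triangle inequality, in both variants,

$$\tfrac12\rho(w,w^*)-\nu\ \le\ \mathrm{ex}(w)\ \le\ \rho(w,w^*). \tag{2}$$

### The threshold rule

Let $G_n(j)$ be the set of hypotheses consistent with $\hat S_n$ that make at most $j$ more mistakes on $T_n$ than the best such hypothesis. With $\Delta_n=j/n$, the algorithm queries $x_{n+1}$ exactly when $x_{n+1}\in\mathrm{DIS}(G_n(j))$. Otherwise it infers the label on which $G_n(j)$ agrees.

Fix large absolute constants $C_1$, $A$, $C_2$, in that order. Set
$$m=\Big\lceil \frac{C_2\,d(\nu+\varepsilon)}{\varepsilon^2}\Big\rceil,\qquad M=\big\lceil10^4A\,\ell\sqrt d\,(m\nu+d)\big\rceil,\qquad\lambda=\sqrt{24\ln M}.$$
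The algorithm reads $m$ points. Note that $m\nu\le Cd(K+1)$ and $\lambda\le C\sqrt{\ln L}$.

Each power of two $N\in[2Ad,m]$ starts an *epoch*, consisting of the times $N\le n<2N$. By (1), there are at most $6\ell$ epochs. In epoch $N$, put
$$r=A\Big(\nu+\frac dN\Big)\le1,\qquad \zeta=\begin{cases}C_1d^{3/2}/N&\text{(plain)}\\0&\text{(flipped),}\end{cases}\qquad\gamma=\lambda r+\zeta,\qquad\tau=2500\gamma .$$

> **The rule.** Before the first epoch, take $\Delta_n=1$, so that every label is requested. Afterwards take $\Delta_n=j_n/n$, where $j_n$ is chosen as follows.
>
> - *Aggressive case*, $\lambda\le10^{-7}\sqrt d$. Let $j_n$ be the least integer $j\ge0$ with $\bar\omega(G_n(j))\ge2\tau$, or $n$ if there is none.
> - *Fall-back case*, $\lambda>10^{-7}\sqrt d$. Let $j_n=\lceil Nr/100\rceil$.

### Bounds for level sets

The sets $G_n(j)$ depend on the algorithm's earlier decisions. We first study counterparts defined from the fully labeled i.i.d. stream, which we imagine continuing beyond time $m$.

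Fix an epoch, take $w^*$ as center, and write $B=B(w^*,r)$. Let
$$e_i(w)=\mathbb 1[h_w(x_i)\ne y_i]-\mathbb 1[h_{w^*}(x_i)\ne y_i],\qquad \mathrm{ex}_n(w)=\sum_{i\le n}e_i(w).$$
For integers $k$ and $i\le n$, define
$$U_n(k)=\{w\in B:\mathrm{ex}_n(w)\le k\},\qquad U_n^i(k)=\{w\in B:\mathrm{ex}_n(w)-e_i(w)\le k\}.$$
The second set is independent of $(x_i,y_i)$.

Call a point *central* if $|t|\le r$. Let $P$ be the set of $w\in B$ that correctly label every central point among the first $N$. The region
$$\Gamma=\{x:|t|\le2r(1+\|z\|)\}$$
contains $\mathrm{DIS}(B)$ and all central points. By Cauchy–Schwarz, for every measurable $E\subseteq(w^*)^\perp$,

$$\Pr[x\in\Gamma,\ z\in E]\le4r\sqrt d\,\sqrt{\Pr[z\in E]}. \tag{3}$$

**Lemma 4.** *With probability at least $0.98$, the following hold in every epoch and at every time $n\le m$ in it.*

*(a) For all $w$, writing $s=\|w-w^*\|$, we have $|\mathrm{ex}_n(w)-n\,\mathrm{ex}(w)|\le C(\sqrt{dNs}+d)$ and*
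$$\frac{Ns}{10}-\frac{Nr}{100}\ \le\ \mathrm{ex}_n(w)\ \le\ 2Ns+\frac{Nr}{100}. \tag{4}$$

*(b) $\omega(P)\le\zeta$.*

*(c) At most $M$ of the first $2N$ points lie in $\Gamma$.*

*(d) If $i\le n$ and $x_i\in\Gamma$, then $z_i$ is regular for $U_n^i(k)$ for all $k$. If $x_{n+1}\in\Gamma$, then $z_{n+1}$ is regular for $G_n(j_n)\cap B$.*

*Proof.* (a) The first bound is Lemma 1 with $p=w^*$ and $\xi=y\,h_{w^*}(x)$. Its right side is at most $Ns/20+Cd$. Combining this with (2) and $\mathrm{ex}(w)\ge0$ gives (4) when $A$ is large.

(b) We first show that for $w,w'\in B$,

$$\Pr[h_w(x)\ne h_{w'}(x),\ |t|\le r]\ge c\|w-w'\|. \tag{5}$$

Split $x=x_\Pi+x_\perp$ along the plane $\Pi$ spanned by $w$ and $w'$. Disagreement depends only on the direction of $x_\Pi$. When it occurs, some convex combination $w''$ of $w$ and $w'$ is orthogonal to $x$, so
$$|t|=|\langle w^*-w'',x\rangle|\le r\|x_\Pi\|+|\langle w^*,x_\perp\rangle|.$$
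The two terms are independent of each other and of the direction of $x_\Pi$, and $\langle w^*,x_\perp\rangle$ has variance at most $r^2$. Both are at most $r/2$ with constant probability. This proves (5).

Now let $\phi(w)=\Pr[h_w(x)\ne y,\ |t|\le r]$, and let $p$ minimize $\phi$ on $B$. By (5), $c\|w-p\|\le\phi(w)+\phi(p)\le2\phi(w)$.

Apply Lemma 1 at $p$ with $\xi=y\,h_p(x)\mathbb 1[x\text{ is central}]$, and apply Bernstein's inequality to the central mistakes of $p$. With probability at least $1-2e^{-2d}$, every $w\in B$ makes at least
$$N\phi(w)-C\big(\sqrt{dN\phi(w)}+d\big)$$
mistakes on central points among the first $N$. So every $w\in P$ has $\phi(w)\le Cd/N$ and $\|w-p\|\le Cd/N$, with $C$ independent of $A$. This gives $\omega(P)\le C_1d^{3/2}/N$.

In the flipped variant, $\phi(w)\ge r/12\ge Ad/(12N)$ for all $w$. Hence $P$ is empty when $A$ is large.

Over all epochs, (a) and (b) fail with probability at most $18\ell e^{-2d}\le18e^{-d}$.

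(c) By (3), the expected count is at most $8Nr\sqrt d\le8M/(10^4\ell)$. By Markov's inequality, (c) fails in some epoch with probability below $0.005$.

(d) For $i\le n'\le2N$ and $|k|\le M$, consider the event that $x_i$ and $x_{n'}$ lie in $\Gamma$ and $z_i$ is not regular for $U_{n'}^i(k)$. Condition on all examples other than the $i$th, and apply Lemma 3 and (3). Since $8Nr\sqrt d\le M$ and $\sqrt{16e^{-\lambda^2/2}}=4M^{-6}$, these events have total probability at most $(2M+1)(M^2+M)\cdot4M^{-6}$.

Given (c), these events cover all failures of the first assertion. Indeed, $U_n^i(k)=U_{n'}^i(k)$ for the last $n'\le n$ with $x_{n'}\in\Gamma$. For $|k|>M$, the set is either empty or equal to $U^i_n(M)$.

The set $G_n(j_n)$ is determined before $x_{n+1}$ arrives, so the second assertion fails with probability at most $M\cdot4M^{-6}$ per epoch. There are at most $M$ epochs, so the total for (d) is at most $28M^{-2}$. □

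We work on the event of Lemma 4 from now on. The key step is that the width cannot jump from one level to the next.

**Lemma 5.** *For every integer $k$, $\ \omega(U_n(k))\le\omega(U_n(k-1))+33\gamma$.*

*Proof.* For each central point $x_i$ with $i\le n$, let $W_i$ be the set of $w\in U_n(k)$ that mislabel it. These sets, together with $P$, cover $U_n(k)$.

The function $e_i$ takes a value $c_i\in\{-1,0\}$ on hypotheses that label $x_i$ correctly, and the value $c_i+1$ on the others. Put $V=U_n^i(k-1-c_i)$. Then $W_i\subseteq V$, and every member of $V$ that labels $x_i$ correctly lies in $U_n(k-1)$.

Since $|t_i|\le r$, every $w\in V$ with $y_i\langle w,z_i\rangle>r$ labels $x_i$ correctly. As $z_i$ is regular for $V$, Lemma 3(b) gives
$$\omega(W_i)\le\omega(V)\le\omega(U_n(k-1))+32\lambda r .$$
Also $\omega(P)\le\zeta$. Taking the union of at most $M+1$ sets adds at most $r\sqrt{2\ln(M+1)}\le\lambda r$. □

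### Correctness analysis

We now restore the hard constraints. They sit far from the boundary of $w^*$, and we show that for this reason they remove almost no width.

**Lemma 6.** *Every inferred label agrees with $w^*$. In the aggressive case, every point queried during an epoch has $|t|\le7\tau$. In the fall-back case, every such point lies in $\Gamma$.*

*Proof.* We use induction on $n$. Suppose $w^*$ is consistent with $\hat S_n$. Then, for every $w$ consistent with $\hat S_n$, the quantity $\mathrm{ex}_n(w)$ is the number of mistakes of $w$ on $T_n$ minus that of $w^*$. By (4),

$$B(w^*,r/100)\ \subseteq\ \{w:\mathrm{ex}_n(w)\le0.03Nr\}\ \subseteq\ B. \tag{6}$$

In the fall-back case, the minimum of $\mathrm{ex}_n$ over consistent hypotheses lies in $[-Nr/100,\,0]$. So $w^*\in G_n(j_n)\subseteq B$, and the claims follow.

In the aggressive case, we add to the induction hypothesis that every point of $\hat S_n$ in $\Gamma$ has $|t|>\tau$. This survives a change of epoch, because $\Gamma$ and $\tau$ only shrink.

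*Choosing a level.* We have $\omega(B(w^*,r/100))\ge(r/200)\,\mathbb E\|z\|\ge r\sqrt d/400$. If $A\ge10^7C_1$, then $\gamma\le2\cdot10^{-7}r\sqrt d$, so this width is at least $3\tau$. By (6), there is a least integer $k$ with $\omega(U_n(k))\ge3\tau$, and $k\le0.03Nr$. Lemma 5 gives
$$\omega(U_n(k))\le3\tau+33\gamma,\qquad\omega(U_n(k+2))\le3\tau+99\gamma .$$

*Imposing the constraints.* Let $V$ be the set of $w\in U_n(k)$ consistent with $\hat S_n$. For each point $x_i$ of $\hat S_n$ in $\Gamma$, let $Y_i$ be the set of $w\in U_n(k)$ that disagree with $w^*$ on $x_i$. These sets, together with $V$, cover $U_n(k)$.

We have $Y_i\subseteq U_n^i(k+1)\subseteq U_n(k+2)$. Every $w\in Y_i$ satisfies $-\operatorname{sign}(t_i)\langle w,z_i\rangle\ge|t_i|/2\ge\tau/2$. Since $z_i$ is regular for $U_n^i(k+1)$, Lemma 3(c) shows that each nonempty $Y_i$ has
$$\omega(Y_i)\le\tfrac{73}{72}(3\tau+99\gamma)-\tfrac{\tau}{12}+\gamma\le3\tau-\tfrac\tau{24}+102\gamma\le3\tau-2\gamma .$$
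The union has width at least $3\tau$, and is at most $\gamma$ wider than its widest member. Therefore $\omega(V)\ge3\tau-\gamma$.

By (6), $V$ is the set of all hypotheses consistent with $\hat S_n$ that have $\mathrm{ex}_n\le k$. So $V=G_n(j)$ for some $j\ge0$, and $\bar\omega(V)\ge2\tau$. The set $G=G_n(j_n)$ chosen by the rule is thus contained in $V$, and
$$2\tau-\gamma\le\omega(G)\le3\tau+33\gamma .$$

*The next point.* If $x_{n+1}\notin\Gamma$, all of $G$ agrees with $w^*$ on it, and this label is inferred. Otherwise $z_{n+1}$ is regular for $G$. By Lemma 3(a), both numbers $\sup_{w\in G}\pm\langle w,z_{n+1}\rangle$ lie strictly between $\tau$ and $3.5\tau$. This has three consequences:

- Some $w\in G$ gives the point the label $\operatorname{sign}(t_{n+1})$, so no other label can be inferred.
- If $|t_{n+1}|\le\tau$, both labels occur in $G$, so the point is queried.
- If $|t_{n+1}|>7\tau$, only one label occurs, so it is not queried.

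This completes the induction. □

### Label complexity analysis

**Theorem 1.** *Assume (1), and run the rule above on $m=O(d(\nu+\varepsilon)/\varepsilon^2)$ points. With probability at least $9/10$, all inferred labels agree with $w^*$, the output is $\varepsilon$-good, and the number of labels requested is at most*

1. *$C\big(dK\sqrt{\min\{d,\ln(2+K)\}}+d^{3/2}\ell\big)$ in the plain variant;*
2. *$CL\sqrt{\min\{d,\ln L\}}$ in the flipped variant.*

*Proof.* By Lemma 6, the output $w$ has $\mathrm{ex}_m(w)\le0$, so it lies in the ball $B$ of the last epoch. Lemma 4(a) gives $m\,\mathrm{ex}(w)\le C\sqrt A\,(\sqrt{dm\nu}+d)$. Hence $\mathrm{ex}(w)\le\varepsilon/2$ when $C_2$ is large, which suffices in both variants.

At most $4Ad$ labels are requested before the first epoch. By Lemma 6, later requests fall in a fixed region for each epoch. Its probability is at most $7\tau$ in the aggressive case and $4r\sqrt d$ in the fall-back case. Summing over epochs, $\sum_NNr\le CL$, and $\sum_NN\zeta\le Cd^{3/2}\ell$. By Markov's inequality, with probability at least $0.99$ the number of points in these regions is at most
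$$C\Big(L\sqrt{\min\{d,\ln L\}}+\sum_NN\zeta\Big).$$
Since $\zeta=0$ in the flipped variant, this proves part 2.

For part 1, the summand $d\ell$ of $L$ contributes at most $d^{3/2}\ell$. Consider the summand $dK$. If $K\ge(d\ell)^{1/4}$, then $\ln L\le C\ln K$. Otherwise $dK\sqrt{\ln L}\le Cd(d\ell)^{1/4}\sqrt{\ln(d\ell)}\le Cd^{3/2}\ell$. □

Random misclassification at rate $1/4$ is the flipped version of a distribution with $\nu=0$. On such data, the DHM algorithm with the threshold of part 2 therefore finds the target to within disagreement $\varepsilon$ using $O(d\ell\sqrt{\ln(d\ell)})$ labels.

## Lower bounds

### Noisy labels

We place the noise so that a whole ring of separators is nearly optimal, and then slightly favor one hidden direction. For a long time the learner cannot identify that direction, even with all the labels. Its commitments must therefore spare many well-separated hypotheses, and it must query every point on which they disagree.

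Fix a center $p$. For each unit vector $u\perp p$, define a distribution $\mathcal D_u$ by
$$\mathbb E[y\mid x]=\begin{cases}\operatorname{sign}t,&|t|>\nu,\\ -\tfrac12\operatorname{sign}t+\beta\operatorname{sign}\langle u,z\rangle,&|t|\le\nu,\end{cases}\qquad\beta=C_3\,\varepsilon/\nu .$$
Here $C_3$ is a large constant. We assume $K\ge K_0$ for a constant $K_0$ chosen after $C_3$, so that in particular $\beta\le1/4$. Let $\mathcal D_0$ be the same distribution with $\beta=0$.

Writing $\mathrm{err}_u$ and $\mathrm{err}_0$ for the corresponding errors, we have $\mathrm{err}_u(p)=\mathrm{err}_0(p)\le\nu$ and $|\mathrm{err}_u-\mathrm{err}_0|\le C_3\varepsilon$.

**Lemma 7.** *If $w=ap+v$, with $v\perp p$, is $\varepsilon$-good for $\mathcal D_u$, then*
$$w\in B(p,10\nu),\qquad\|v\|\ge\nu/50,\qquad\langle u,v\rangle>\|v\|/2 .$$

*Proof.* The first claim follows from $\rho(w,p)\le2\nu+\varepsilon\le3\nu$.

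For the second, let $w_0$ be proportional to $p+(\nu/3)u$. It disagrees with $p$ with probability $\arctan(\nu/3)/\pi\ge\nu/12$. The part of this disagreement with $|t|>\nu$ has probability at most
$$\frac\nu3\int_3^\infty\Pr[N(0,1)>s]\,ds\le\frac{\nu}{3000}.$$
Under $\mathcal D_0$, disagreeing with $p$ gains $1/2$ inside the band $|t|\le\nu$ and loses $1$ outside it. Thus $\mathrm{err}_0(w_0)\le\mathrm{err}_0(p)-\nu/25$. For large $K_0$, it follows that $\mathrm{err}_u(w)\le\mathrm{err}_u(p)-\nu/50$. Hence $\|w-p\|\ge\nu/25$ and $\|v\|\ge\nu/50$.

For the third, average over the sign of $t$ to obtain
$$\mathrm{err}_u(w)-\mathrm{err}_0(w)=-\frac\beta2\,\mathbb E\Big[\mathbb 1\big[|t|\le\nu,\ a|t|<|\langle v,z\rangle|\big]\operatorname{sign}\langle u,z\rangle\operatorname{sign}\langle v,z\rangle\Big].$$
Compare $w$ with $w'=ap+\|v\|u$. By rotational symmetry they have the same error under $\mathcal D_0$, so
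$$\mathrm{err}_u(w)-\mathrm{err}_u(w')=\beta\Pr\big[|t|\le\nu,\ a|t|<|\langle v,z\rangle|,\ \operatorname{sign}\langle u,z\rangle\ne\operatorname{sign}\langle v,z\rangle\big].$$

Put $\alpha=\langle u,v\rangle/\|v\|$. Write $\langle v,z\rangle=\|v\|g$ and $\langle u,z\rangle=\alpha g+\sqrt{1-\alpha^2}\,g'$, with $g,g'$ independent standard Gaussians. If $\alpha\le1/2$, the event above holds whenever $|t|\le\nu/50$, $1<g<2$ and $g'<-2$. The difference of errors is then at least $c\beta\nu=cC_3\varepsilon$. For large $C_3$ this exceeds $\varepsilon$, a contradiction. □

**Theorem 2.** *Assume (1) and $K\ge K_0$. Every committing learner has label complexity at least $c\,dK\sqrt{\min\{d,\ln K\}}$.*

*Proof.* Draw $u$ uniformly. Set $n_0=\lfloor c_4d\nu/\varepsilon^2\rfloor$ for a small constant $c_4$, and $J=\lfloor\min\{\sqrt K,e^{d/40}\}\rfloor$. Let $Z$ consist of the learner's randomness and the first $n_0$ examples with all their labels.

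We have $\mathrm{KL}(\mathcal D_u\|\mathcal D_0)\le\chi^2(\mathcal D_u\|\mathcal D_0)\le2\beta^2\nu$. So the mutual information satisfies $I(u;Z)\le2n_0\beta^2\nu\le d/400$ when $c_4$ is small.

Define a set $W$, determined by $Z$, as follows. If the learner stops before processing $n_0$ points, start with its output alone. Otherwise start with all hypotheses consistent with its commitments on those points. Keep only the members with $w\in B(p,10\nu)$ and $\|v\|\ge\nu/50$. By Lemma 7, an $\varepsilon$-good output must belong to $W$.

*Case 1: $W$ has no $J$ members at pairwise distances at least $\nu/400$.* Then fewer than $J$ members $w_j$ cover $W$ at radius $\nu/400$. If $w\in W$ is $\varepsilon$-good, some $j$ has $\|v-v_j\|\le\|v\|/8$. By Lemma 7,
$$\langle u,v_j\rangle\ge\tfrac38\|v\|\ge\tfrac13\|v_j\|.$$
So $u$ lies in a union of caps that is determined by $Z$ and has measure at most $Je^{-(d-1)/18}\le e^{-d/40}$. By Fano's inequality for lists, the probability of Case 1 together with an $\varepsilon$-good output is at most
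$$\frac{I(u;Z)+\ln2}{d/40}\le0.2 .$$

*Case 2: $W$ has $J$ such members.* No point in their disagreement region can have received a commitment. So all such points among the first $n_0$ were queried.

Apply Lemma 2 with $r=10\nu$ and $b=c\nu\sqrt{\ln J}\le1$. Let $Q$ be the number of the first $n_0$ points with $|t|\le b$. With probability at least $0.99$,
$$Q\ge n_0b/4\ge c\,dK\sqrt{\ln J}.$$
Given $Q$, these points are i.i.d. from the band. The disagreement region of every separated $J$-tuple in $B(p,10\nu)$ has conditional probability at least $0.999$ there.

Disagreement regions of $J$-tuples pick out at most $(2eQ/d)^{dJ}$ subsets of $2Q$ points. By the inequality of Vapnik and Chervonenkis (1971), the probability that the region of some separated tuple contains fewer than $Q/2$ of the points is at most
$$4(2eQ/d)^{dJ}e^{-Q/50}.$$
Since $Q/d\ge cK$ and $J\le\sqrt K$, this is below $0.01$ for large $K_0$.

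Altogether, the learner returns an $\varepsilon$-good hypothesis with fewer than $c\,dK\sqrt{\ln J}$ labels with probability at most $0.22$. The same therefore holds for some fixed $u$. □

### Clean labels

Now let $w^*$ be uniformly random and $y=h_{w^*}(x)$. Any $n\ge d$ points have at most $2(en/(d-1))^{d-1}$ labelings, and a cap of radius $s\le1$ has measure at most $s^{d-1}/2$. So every estimate $\hat w$ based on $n$ labeled points and independent randomness satisfies

$$\Pr[\|\hat w-w^*\|\le s]\le\Big(\frac{ens}{d-1}\Big)^{d-1}. \tag{7}$$

Put $n_1=\lceil d^{3/2}\rceil$ and $n_2=\lceil d^{3/2}\varepsilon^{-1/4}\rceil$. Call $x_{n+1}$ *$J$-uncertain* if, given the first $n$ labeled points, each of its labels has posterior probability at least $1/(2J)$.

**Lemma 8.** *There is a constant $J_0$ such that, for each integer $J\in[J_0,e^{d/40}]$, with probability at least $0.9$ the first $n_2$ points include at least $c\,d\ell\sqrt{\ln J}$ that are $J$-uncertain.*

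*Proof.* Fix $n\in[n_1,n_2)$ and draw $w_1,\dots,w_J$ independently from the posterior. Each pair of them is distributed as $(w^*,w_1)$. By (7), they are pairwise $d/(20n)$-separated except with probability $J^2e^{-d}$. By Lemma 1, they lie in $B(w^*,Cd/n)$ except with probability $e^{-2d}$.

Apply Lemma 2 with center $w^*$ and $b_n=c(d/n)\sqrt{\ln J}\le1$. With probability at least $0.995$, the draws hit both sets $\{w:\pm\langle w,z_{n+1}\rangle>b_n\}$. Call $n$ *bad* if one of these sets has posterior mass below $1/(2J)$. The draws miss such a set with probability at least $1/2$, so $\Pr[n\text{ is bad}]\le0.01$.

The event $A_n=\{|t_{n+1}|\le b_n\}$ is independent of whether $n$ is bad. If $A_n$ holds and $n$ is not bad, then $x_{n+1}$ is $J$-uncertain. The events $A_n$ are mutually independent, and
$$\mu=\sum_{n_1\le n<n_2}\Pr[A_n]\ge c\,d\ell\sqrt{\ln J}.$$
By Chebyshev's inequality, at least $3\mu/4$ of them occur with probability at least $0.99$. By Markov's inequality, at most $\mu/4$ occur at bad times with probability at least $0.96$. □

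**Theorem 3.** *Assume (1). Even on noise-free data:*

1. *every threshold rule has label complexity at least $c\,d^{3/2}\ell$;*
2. *if $\varepsilon\le d^{-3}$, every committing learner has label complexity at least $c\,d\ell\sqrt{\ln(d\ell)}$.*

*Proof.* An $\varepsilon$-good output is within $\pi\varepsilon$ of $w^*$. By (7), the probability of stopping before time $n_2$ with such an output is at most $(Cd^{-1/4})^{d-1}\le0.01$.

For part 1, we claim that all inferred labels are correct. By induction, the true label of each new point attains empirical error zero, so a nonnegative threshold never rejects it. At an uncertain point both labels attain error zero, and the point is queried. Lemma 8 with $J=\lfloor e^{d/40}\rfloor$ gives the bound.

For part 2, take $J=\lfloor\min\{\sqrt{d\ell},e^{d/40}\}\rfloor$. Since $\ell\le e^d$, we have $\ln J\ge c\ln(d\ell)$. Let $Q=c\,d\ell\sqrt{\ln J}$ be the count in Lemma 8. On the event of that lemma, a learner that reaches time $n_2$ with fewer than $Q/2$ requests has committed on at least $Q/2$ uncertain points.

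Imagine revealing each true label after the learner's decision. Given the past, each commitment on an uncertain point is wrong with probability at least $1/(2J)$. So the probability of making $Q/2$ or more such commitments without error is at most $e^{-Q/(4J)}\le0.01$.

An $\varepsilon$-good output can honor a wrong commitment at $x$ only if $|t|\le\pi\varepsilon\|x\|$. The probability that such a point occurs among the first $n_2$ is at most $Cn_2\varepsilon\sqrt d\le Cd^{-1/4}\le0.01$. Thus the learner succeeds with fewer than $Q/2$ labels with probability at most $0.13$. □

**Corollary 1.** *In the range (1), the least label complexity of a threshold rule is*
$$\Theta\big(dK\sqrt{\min\{d,\ln(2+K)\}}+d^{3/2}\ell\big).$$
*The flipped variant is optimal among all committing learners, up to a constant factor, if $K\ge\max\{d,\ell\}$, and also if $K\le\ell$ and $\varepsilon\le d^{-3}$.*

*Proof.* Every threshold rule defines a committing learner, and so does the flipped variant. Combine Theorems 1, 2 and 3. When $K<K_0$, the first term of the display is $O(d)$ and is absorbed by the second. □

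## Conclusion and future work

For separators on the sphere, in the range (1), we have determined how much can be gained by tuning the DHM threshold. The extra factor $\sqrt d$ has three sources:

1. a conservative threshold, which calibration by Gaussian width repairs;
2. ties among empirical minimizers, which random label flips break;
3. hard constraints, whose cost no committing learner avoids, and which account for the full $\sqrt d$ once $\nu/\varepsilon$ is exponential in $d$.

Our rule uses a known bound on the noise, and it would be useful to estimate this from the stream. Lemma 3 relies on sums of Gaussians being Gaussian, and we do not know whether Lemma 5 extends to log-concave distributions. The optimal rate for committing learners outside the two regimes of Corollary 1 also remains open.
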